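\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of the optimality of separate $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viviano, W\"uthrich, and Niehaus show that separate $t$-tests, with critical values set by the cost of research, are optimal for a planner who faces a self-interested researcher. Their proof solves a nonconvex program in the vector of treatment effects. This paper replaces the program with an inequality in one variable. Summed over treatments, the inequality bounds the researcher's payoff by a positive multiple of welfare, so that no experiment she is willing to run is harmful in expectation. The full theorem, including its necessity claims, follows in a few lines. The same inequality covers researchers who hold a prior, and it identifies the optimal critical values when variances differ or the two parties weight treatments differently.

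\bigskip
\noindent\textbf{Keywords:} log-concavity, maximin optimality, multiple hypothesis testing, research costs

\bigskip
\noindent\textbf{JEL Codes:} C12
\end{abstract}

\section{Introduction}

A standard of evidence affects which studies are carried out. A drug company, for example, pays for a clinical trial only if the approvals it expects are worth the cost. With a single treatment, a regulator can therefore screen out harmful drugs by choosing a test so strict that chance approvals do not pay for the trial \citep{tetenov2016}. With several treatments, the company may profit from a trial that includes both helpful and harmful ones, and the regulator needs to know that the gains outweigh the losses.

\citet{vwn}, henceforth VWN, show that ordinary $t$-tests provide this guarantee. Their main theorem (Proposition 4.1 of their paper) determines exactly which critical values make separate one-sided tests optimal, in each of three senses. It is the basis for their conclusions on when to adjust for multiple testing.

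Their proof first reduces each notion of optimality to conditions on payoffs and welfare (their Propositions 3.1--3.3 and Corollary 3.1). It then minimizes welfare over the effects at which the researcher participates. This takes five steps (their Appendix D.6): finding the signs of a minimizer, enlarging the parameter space to make the minimizer interior, checking a constraint qualification, deriving the Karush--Kuhn--Tucker conditions, and reaching a contradiction.

This paper gives a proof that needs neither the reductions nor the minimization. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h(t)=\phi(t)/\Phi(-t)$ be the hazard rate. Because $h$ is increasing, all real $t$ and $z$ satisfy
\begin{equation}\label{eq:line}
1-\frac{\Phi(-t)}{\Phi(z-t)}\;\le\;\log\frac{\Phi(z-t)}{\Phi(-t)}\;=\;\int_0^z h(t-s)\,ds\;\le\;h(t)\,z.
\end{equation}
Here $\Phi(z-t)$ is the probability that a treatment with standardized effect $z$ passes a test with critical value $t$. Multiply through by this probability. The left side becomes the increase in the chance of approval over that of a useless treatment, and the right side becomes a multiple of expected welfare. The multiple is the same for helpful and harmful treatments, so we can add over treatments whatever their signs. The rest of the proof only examines the researcher's payoff at and near zero effects.

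Two extensions follow. Integrating the inequality gives VWN's result on imperfectly informed researchers, for which they use duality over probability measures. Applying it with a different $t$ for each treatment gives optimal protocols when variances are unequal or when the planner's weights differ from the researcher's. VWN leave the latter case open.

The closest earlier work is VWN's own proof, and we know of no other proof of their theorem. The model and the theorem are theirs, and their final step also uses the monotonicity of $h$. The idea of making the researcher break even at a zero effect is due to \citet{tetenov2016}. \citet{bates2022} extend it to statistical contracts and \citet{chugg2026} to many agents. In those two papers each agent is classified as null or non-null, so effects of opposite sign need not be weighed against each other within an experiment.

The tools are classical. The first inequality in \eqref{eq:line} is the one used to prove Gibbs' inequality, and the second expresses the log-concavity of $\Phi$ \citep[see][]{bagnoli2005}. Together they say that $1/\Phi$ lies above its tangents. Convexity of a reciprocal tail probability is familiar in auction theory as the regularity condition of \citet{myerson1981}; see \citet{ewerhart2013}. Obtaining a worst-case guarantee from an affine relation between the payoffs of principal and agent is central to \citet{carroll2015}. Our contribution is to observe that $t$-tests induce such a relation, and that it yields VWN's theorem directly. The proofs below do not rely on any cited result.

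\section{Model}\label{sec:model}

We use the model of VWN under their Assumptions 3.2 and 4.1--4.3. There are $m$ treatments, with effects $\theta\in\Theta=[-M,M]^m$ for some $M>0$. The researcher knows $\theta$ and the planner does not.

\subsection{The researcher's problem}

\noindent\textbf{Experiments and protocols.} An experiment $d=(J,\Sigma)$ specifies a nonempty set $J$ of treatments and a covariance matrix $\Sigma$, and produces statistics $X=(X_j)_{j\in J}$. The set $\mathcal E$ of experiments is nonempty and may be infinite. The planner commits to a protocol $r$, which is any collection of measurable decisions $r_j(X;d)\in\{0,1\}$. Treatment $j\in J$ is implemented when $r_j=1$.

\begin{ass}[Linearity]\label{ass:linear}
The researcher's expected payoff and expected welfare are
\begin{equation}\label{eq:payoffs}
\beta_r(\theta,d)=b\sum_{j\in J}\omega_jP_\theta(r_j=1)-C(d),
\qquad
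v_r(\theta,d)=\sum_{j\in J}\omega_j\theta_jP_\theta(r_j=1),
\end{equation}
where $b>0$, $\omega_j>0$, and $0<C(d)<b\bar\omega(J)$ with $\bar\omega(J)=\sum_{j\in J}\omega_j$.
\end{ass}

\begin{ass}[Normality and a common variance]\label{ass:normal}
In experiment $d$, $X\sim\mathcal N(\theta_J,\Sigma)$ and $\sqrt{\Sigma_{j,j}}=\sigma(d)>0$ for all $j\in J$.
\end{ass}

\noindent\textbf{The researcher's choice.} Given a menu $\mathcal D\subseteq\mathcal E$, the researcher either runs one experiment in $\mathcal D$ or abstains, in which case payoff and welfare are zero.\footnote{VWN's Definition 3.1 does not say explicitly that abstaining is possible on every menu, but their proofs use this and the theorem requires it. If the researcher were forced to experiment, every $t$-test would have negative worst-case welfare, while never rejecting would give zero.} She maximizes her payoff, and resolves indifference about whether to experiment in the planner's favor. Let $\bar\Theta_1=[0,M]^m$. We use only two consequences of this behavior:
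\begin{itemize}
\item[(B1)] She never runs an experiment whose payoff is negative.
\item[(B2)] She runs some experiment if the menu contains one whose payoff is positive. When $\theta\in\bar\Theta_1$, a nonnegative payoff suffices.
\end{itemize}

\subsection{The planner's problem}

Let $W(r,\mathcal D)$ be the infimum over $\theta\in\Theta$ of the welfare produced by the researcher's choice, and let $e_{r,\mathcal D}(\theta)\in\{0,1\}$ indicate whether she experiments. The planner's objective is
\begin{equation}\label{eq:U}
U(r,\mathcal D;\lambda,\pi)=W(r,\mathcal D)+\lambda\int e_{r,\mathcal D}(\theta)\pi(\theta)\,d\theta .
\end{equation}
Here $\lambda\ge0$, and $\pi$ belongs to the class $\Pi$ of nonnegative integrable weights whose mass is positive and lies entirely in $\bar\Theta_1$.

\section{Optimal protocols under linearity and normality}\label{sec:main}

\subsection{Notions of optimality}

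Each maximization in the following definition is over all protocols, not only $t$-tests.

\begin{defn}
A protocol $r$ is
\begin{itemize}
\item \emph{maximin optimal} if it maximizes $W(\cdot,\mathcal E)$;
\item \emph{unbiased} if for each $\theta\in\bar\Theta_1$ some $d\in\mathcal E$ has $\beta_r(\theta,d)\ge0$;
\item \emph{uniformly globally optimal} if it maximizes $U(\cdot,\mathcal E;\lambda,\pi)$ for all $\lambda\ge0$ and $\pi\in\Pi$;
\item \emph{design-robust globally optimal} if it maximizes $U(\cdot,\mathcal D;\lambda,\pi)$ for all $\mathcal D\subseteq\mathcal E$, $\lambda\ge0$, and $\pi\in\Pi$.
\end{itemize}
\end{defn}

\subsection{Optimality of $t$-tests}

For critical values $t:\mathcal E\to\mathbb R$, define the separate $t$-tests $r^t$ and the benchmark $t^*$ by
\[
r^t_j(X;d)=1\left\{\frac{X_j}{\sigma(d)}\ge t(d)\right\},
\qquad
t^*(d)=\Phi^{-1}\left(1-\frac{C(d)}{b\bar\omega(J)}\right).
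\]

\begin{prop}[VWN, Proposition 4.1]\label{prop:main}
Under Assumptions \ref{ass:linear} and \ref{ass:normal}:
\begin{itemize}
\item[(i)] $r^t$ is maximin optimal if and only if $t(d)\ge t^*(d)$ for all $d\in\mathcal E$.
\item[(ii)] $r^t$ is maximin optimal and unbiased if and only if $t(d)\ge t^*(d)$ for all $d\in\mathcal E$, with equality for some $d$. In that case it is uniformly globally optimal.
\item[(iii)] $r^t$ is design-robust globally optimal if and only if $t(d)=t^*(d)$ for all $d\in\mathcal E$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof rests on the bound obtained by summing \eqref{eq:line} over treatments:
\begin{equation}\label{eq:key}
\beta_{r^t}(\theta,d)\;\le\;\beta_{r^t}(0,d)+\frac{b\,h(t(d))}{\sigma(d)}\,v_{r^t}(\theta,d)
\qquad\text{for all }\theta\text{ and }d.
\end{equation}
The researcher can earn more than she would from useless treatments only by creating welfare. The condition $t\ge t^*$ says that useless treatments earn her no profit, so under it every experiment she runs has nonnegative welfare. When $t(d)=t^*(d)$, useless treatments exactly cover the cost of $d$, so she experiments whenever no effect is negative.

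\begin{rem}[Relation to the original proof]
Inequality \eqref{eq:key} says that the Lagrangian of VWN's program is nonnegative everywhere when the multiplier is $\sigma/(b\,h(t))$. This is the value that their first-order condition gives at $\theta=0$. With the multiplier fixed in advance, there is no need to show that a minimizer exists, is interior, or satisfies a constraint qualification. \qed
\end{rem}

\begin{rem}[Necessity for uniform global optimality]
In discussing their proposition, VWN add that the condition in (ii) is also necessary for uniform global optimality. Their model bounds $\sigma(d)$ away from zero and takes $\max_d\beta_{r^t}(0,d)$ to be attained, and under these conventions our argument gives this too. Taking $\lambda=0$ forces $t\ge t^*$ by (i). If equality never holds, then $\max_d\beta_{r^t}(0,d)<0$. The functions $\beta_{r^t}(\cdot,d)$ share a Lipschitz constant, so all of them are negative on some cube $[0,\epsilon]^m$. The comparison that ends Appendix \ref{app:main} then applies with the menu $\mathcal E$. \qed
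\end{rem}

\section{Extensions}

\subsection{Imperfectly informed researchers}

Suppose that the researcher holds a prior $\mu$ on $\Theta$ and chooses from $\mathcal E$, or abstains, to maximize $\int\beta_r\,d\mu$. The planner evaluates a protocol by the infimum, over all priors $\mu$, of the expected welfare $\int v_r\,d\mu$ of this choice.

\begin{prop}[VWN, Proposition 5.1]\label{prop:prior}
Under Assumptions \ref{ass:linear} and \ref{ass:normal}, $r^{t^*}$ maximizes this criterion.
\end{prop}

\begin{proof}
See Appendix \ref{app:prior}.
\end{proof}

The reason is that the coefficient in \eqref{eq:key} does not depend on $\theta$, so the bound survives averaging.

\subsection{Heterogeneous variances and weights}

Return to the case of known $\theta$. Let the standard errors $\sigma_j=\sqrt{\Sigma_{j,j}}>0$ differ across treatments, and give the planner her own weights $a_j>0$, so that $v_r(\theta,d)=\sum_{j\in J}a_j\theta_jP_\theta(r_j=1)$. The rest of Section \ref{sec:model} is unchanged. VWN handle unequal variances by restricting the allocation of the sample (their Section 5.2), and they leave the case of differing weights to future work (their Section 4.1). Both can be handled by tests $r_j=1\{X_j/\sigma_j\ge t_j(d)\}$ whose critical values $t_j(d)\in\mathbb R$ vary with $j$.

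\begin{prop}[Treatment-specific critical values]\label{prop:het}
For each experiment $d$, exactly one vector $(t_j)_{j\in J}$ satisfies
\begin{equation}\label{eq:het}
b\sum_{j\in J}\omega_j\Phi(-t_j)=C(d)
\qquad\text{and}\qquad
\frac{\omega_jh(t_j)}{a_j\sigma_j}\ \text{ is the same for all }j\in J.
\end{equation}
Separate $t$-tests are design-robust globally optimal if and only if they use this vector in every experiment.
\end{prop}

\begin{proof}
See Appendix \ref{app:het}.
\end{proof}

The first condition fixes the weighted expected number of rejections at $\theta=0$, a budget of the kind studied by \citet{spjotvoll1972}. The second divides the budget among treatments. A treatment faces a stricter test when its estimate is noisier, or when it matters more to the planner relative to the researcher. With equal variances and $a_j=\omega_j$, the solution is $t_j=t^*(d)$.

\appendix

\section{Proofs of results in main text}

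\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{lem}\label{lem:key}
For all real $t$ and $z$, \ $\Phi(z-t)-\Phi(-t)\le h(t)\,z\,\Phi(z-t)$.
\end{lem}

\begin{proof}
The function $h$ is strictly increasing, because
\begin{equation}\label{eq:mills}
\frac1{h(t)}=\int_0^\infty\frac{\phi(t+u)}{\phi(t)}\,du=\int_0^\infty e^{-tu-u^2/2}\,du .
\end{equation}
Now consider \eqref{eq:line}. Its first inequality is $1-1/y\le\log y$ for $y>0$. Its equality holds because $\frac{d}{ds}\log\Phi(s-t)=h(t-s)$. Its last inequality holds for either sign of $z$, because $h(t)-h(t-s)$ has the sign of $s$. Multiplying \eqref{eq:line} by $\Phi(z-t)$ gives the lemma.
\end{proof}

Write $\beta$ and $v$ for $\beta_{r^t}$ and $v_{r^t}$. Treatment $j$ is implemented with probability $\Phi(\theta_j/\sigma(d)-t(d))$, which is positive, continuous, and increasing in $\theta_j$. Apply the lemma with $z=\theta_j/\sigma(d)$, multiply by $b\omega_j$, and sum over $j\in J$. This proves \eqref{eq:key}. By the definition of $t^*$,
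\[
\beta(0,d)=b\bar\omega(J)\big[\Phi(-t(d))-\Phi(-t^*(d))\big]
\quad\text{has the sign of }t^*(d)-t(d).
\]
Finally, welfare is always zero at $\theta=0$, so every protocol $r$ and menu $\mathcal D$ satisfy
\begin{equation}\label{eq:upper}
W(r,\mathcal D)\le0
\qquad\text{and}\qquad
U(r,\mathcal D;\lambda,\pi)\le\lambda\int\pi(\theta)\,d\theta .
\end{equation}

\medskip
\noindent\textbf{(i) Maximin optimality.} Suppose that $t\ge t^*$, so that $\beta(0,d)\le0$ for all $d$. An experiment that is run has $\beta(\theta,d)\ge0$ by (B1), and hence $v(\theta,d)\ge0$ by \eqref{eq:key}. Thus $W(r^t,\mathcal D)=0$ on every menu, which is optimal by \eqref{eq:upper}.

Suppose instead that $t(d)<t^*(d)$ for some $d$. Then $\beta(0,d)>0$, so $\beta(\theta,d)>0$ at $\theta=(-\epsilon,\dots,-\epsilon)$ for small $\epsilon>0$. By (B2) the researcher runs some experiment at this $\theta$, and every experiment has negative welfare there. Hence $W(r^t,\mathcal E)<0=W(r^{t^*},\mathcal E)$.

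\medskip
\noindent\textbf{(ii) Unbiasedness.} Since $\beta(\cdot,d)$ is nondecreasing and $0$ is the least point of $\bar\Theta_1$, the protocol $r^t$ is unbiased if and only if $\beta(0,d)\ge0$ for some $d$, that is, $t(d)\le t^*(d)$ for some $d$. With (i), this gives the stated equivalence.

If $t\ge t^*$ and $t(d)=t^*(d)$, then on any menu containing $d$ we have $W=0$, and by (B2) the researcher experiments throughout $\bar\Theta_1$. On such a menu $r^t$ attains the bounds \eqref{eq:upper} for all $\lambda$ and $\pi$. Taking the menu $\mathcal E$ gives uniform global optimality.

\medskip
\noindent\textbf{(iii) Design-robust global optimality.} If $t=t^*$, the preceding paragraph applies to every nonempty menu. On the empty menu all protocols give $U=0$.

Conversely, let $r^t$ be design-robust globally optimal. Taking $\mathcal D=\mathcal E$ and $\lambda=0$ gives $t\ge t^*$ by (i). Suppose that $t(d)>t^*(d)$ for some $d$. Then $\beta(\cdot,d)<0$ on a cube $[0,\epsilon]^m\subseteq\bar\Theta_1$ with $\epsilon>0$, and by (B1) a researcher with the menu $\{d\}$ abstains on this cube. With $\pi$ the indicator of the cube,
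\[
U(r^t,\{d\};1,\pi)\le0<\epsilon^m=U(r^{t^*},\{d\};1,\pi),
\]
a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:prior}}\label{app:prior}

An experiment $d$ that is run under the prior $\mu$ has $\int\beta_{r^{t^*}}(\theta,d)\,d\mu\ge0$. Since $\beta_{r^{t^*}}(0,d)=0$, integrating \eqref{eq:key} gives $\int v_{r^{t^*}}(\theta,d)\,d\mu\ge0$. So $r^{t^*}$ guarantees welfare of at least zero. No protocol guarantees more, because $\mu$ may be the point mass at $0$. \qed

\subsection{Proof of Proposition \ref{prop:het}}\label{app:het}

\noindent\textbf{Existence and uniqueness.} By \eqref{eq:mills} and monotone convergence, $h$ is a continuous increasing bijection from $\mathbb R$ onto $(0,\infty)$. The second condition in \eqref{eq:het} therefore says that $t_j=h^{-1}(Ka_j\sigma_j/\omega_j)$ for some $K>0$. As $K$ rises from $0$ to $\infty$, the sum $b\sum_j\omega_j\Phi(-t_j)$ falls continuously and strictly from $b\bar\omega(J)$ to $0$. It equals $C(d)$ exactly once.

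\medskip
\noindent\textbf{``If'' direction.} Under \eqref{eq:het}, $\beta(0,d)=0$. Apply Lemma \ref{lem:key} with $t=t_j$ and $z=\theta_j/\sigma_j$, multiply by $b\omega_j$, and sum. This gives $\beta(\theta,d)\le bK\,v(\theta,d)$, so $W=0$ on every menu by (B1). Also $\beta(\cdot,d)\ge0$ on $\bar\Theta_1$, so by (B2) the bounds \eqref{eq:upper} are attained on every nonempty menu. On the empty menu all protocols give $U=0$.

\medskip
\noindent\textbf{``Only if'' direction.} Fix $d$ and consider the menu $\{d\}$. We have just seen that the bounds \eqref{eq:upper} can be attained, so a design-robust globally optimal protocol must attain them. If $\beta(0,d)>0$, welfare is negative at $(-\epsilon,\dots,-\epsilon)$ for small $\epsilon>0$. If $\beta(0,d)<0$, the researcher abstains on a cube $[0,\epsilon]^m$. Either way a bound is missed, so $\beta(0,d)=0$, which is the first condition in \eqref{eq:het}.

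At $\theta=0$, for $j\in J$,
\[
\frac{\partial\beta}{\partial\theta_j}=\frac{b\omega_j\phi(t_j)}{\sigma_j}>0,
\qquad
\frac{\partial v}{\partial\theta_j}=a_j\Phi(-t_j)>0,
\]
and the ratio of these derivatives is $b\omega_jh(t_j)/(a_j\sigma_j)$. If the second condition in \eqref{eq:het} fails, the two gradients are linearly independent, so some $u\in\mathbb R^m$ has $\nabla\beta\cdot u>0>\nabla v\cdot u$. Both functions vanish at $0$, so $\beta(\epsilon u,d)>0>v(\epsilon u,d)$ for small $\epsilon>0$. By (B2), $W<0$ on the menu $\{d\}$, a contradiction. \qed

\end{document}
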